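\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tL}{\widetilde{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aut}{aut}

\begin{document}

\title{\Large The limit of the doubly nonnegative bound\\ for random quadratic assignment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For the quadratic assignment problem (QAP) with independent random symmetric matrices $A$ and $B$ of order $n$, we determine the asymptotic value of the doubly nonnegative (DNN) relaxation. If the entries have means $\mu_A,\mu_B$ and variances $\sigma_A^2,\sigma_B^2$, the DNN bound divided by $n^2$ converges in probability to $\mu_A\mu_B-\kappa\sigma_A\sigma_B$. The constant $\kappa$ is the value of an explicit convex problem, independent of $n$, whose variables are indexed by pairs of series-parallel networks. We prove that $0<\kappa<0.997$ for all entry distributions, whereas the projected eigenvalue bound corresponds to $\kappa=1$. For the distribution of Taillard's uniform instances, the relative gap converges to a constant between $14\%$ and $33\%$. We give two applications. A valid lower bound within $\epsilon n^2$ of the DNN bound can be computed in $O(n^{3+\delta})$ operations for any fixed $\epsilon,\delta>0$. For bounded entries, branch-and-bound over partial assignments with exact DNN bounds needs $n!\,e^{-o(n)}$ nodes.
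\end{abstract}

\noindent
{\bf Key words.} Quadratic assignment problems, doubly nonnegative relaxations, random instances, valid lower bounds, graph matrices, strong convergence.

\medskip\noindent
{\bf AMS Classification.} 90C22, 90C27, 60B20, 46L54.

\section{Introduction}

We study the quadratic assignment problem (QAP)
\[
\zeta_n=\min\Big\{\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}:\ \pi\text{ is a permutation of }\{1,\dots,n\}\Big\}
\]
with random symmetric data, and the optimal value $\eta_n\le\zeta_n$ of its doubly nonnegative (DNN) relaxation \cite{PR,ZKRW}. This is one of the strongest bounds that can be computed in practice, and recent exact solvers rely on it \cite{HNT}. It is also expensive. Its variable is a matrix of order $n^2+1$, so a single dense eigenvalue decomposition takes about $n^6$ operations.

Kim, Kojima and Toh \cite{KKT} developed a Newton-bracketing method for the Lagrangian form of this relaxation, and obtained new lower bounds for large QAPLIB instances with a secant variant. Two rows of their Table~2 stand out. The instances tai60a and tai80a, whose entries were drawn uniformly from $\{0,\dots,99\}$ \cite{TAI}, have gaps of $12.2\%$ and $13.6\%$ to the best known solutions. All the other gaps are about $6\%$ or less. The bound for tai80a took $1.1\times10^5$ seconds and improved the previous one only in the seventh digit. Yet on random instances with bounded entries, every permutation has cost $(\mu_A\mu_B+o(1))n^2$, where $\mu_A$ and $\mu_B$ are the means of the entries; see Burkard and Fincke \cite{BF}. This raises three questions. What does the DNN bound converge to? Is it asymptotically better than the cheap classical bounds? Is its high cost necessary?

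This paper answers these questions. Assuming only that the entries have finite variances $\sigma_A^2,\sigma_B^2>0$, we prove that
\[
\eta_n/n^2\longrightarrow\mu_A\mu_B-\kappa\,\sigma_A\sigma_B\quad\text{in probability}
\]
(Theorem~\ref{th:main}). Here $\kappa$ is the value of the convex problem \eqref{eq:kappa}, which does not involve $n$. We then derive the following consequences.
\begin{itemize}
\item[(a)] We have $0<\kappa<0.997$ for all distributions, and $0.43<\kappa<0.95$ for the uniform distribution on $\{0,\dots,99\}$ (Theorem~\ref{th:kappa}). The projected eigenvalue bound \cite{HRW} has $1$ in place of $\kappa$. So the DNN bound closes a constant fraction of its gap, but not all of it.
\item[(b)] A valid lower bound of at least $\eta_n-\epsilon n^2$ can be computed with high probability in $O(n^{3+\delta})$ operations and $O(n^2)$ memory (Theorem~\ref{th:fast}).
\item[(c)] For bounded entries, the DNN bound cannot prune any partial assignment that leaves more than $Cn^{3/4}(\log n)^{1/4}$ facilities free (Theorem~\ref{th:bb}).
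\end{itemize}

For linear programming bounds on random QAPs, Dyer, Frieze and McDiarmid \cite{DFM} showed that branch-and-bound needs superexponentially many nodes. We know of no earlier determination of the limit of $\eta_n/n^2$, or proof that it exists. Nonnegativity constraints need not help on random data: for nonnegative principal component analysis, the DNN bound is asymptotically the eigenvalue bound \cite{BKW}. The closest work in method is that of Potechin and Xu \cite{PX}, who used graph matrices and free probability to find the sharp asymptotics of the Lov\'asz theta function of $G(n,1/2)$. Their data matrix has independent entries. Our cost matrix $A\otimes B$ has $n^4$ entries but depends on fewer than $n^2$ random variables, so we must control the extreme eigenvalues of sums of Kronecker products.

Our proof rests on an algebra with two products, which model the entrywise product and the matrix product. The relevance of both products to DNN relaxations of graph isomorphism is known from \cite{MRV}. We also borrow graph matrices and their vertex separator estimates from \cite{AMP}, the Gaussian behavior of scalar graph polynomials from \cite{JP}, and the free behavior of graph matrices from \cite{PX}. Bounding Gaussian random matrices through creation and annihilation operators is the approach of \cite{BKNPW}, and Theorem~\ref{th:net}(iv) is an analogue for graph matrices of the strong convergence of tensor products of GUE matrices \cite{BC}. We prove the versions that we need.

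Section~2 introduces the relaxation, the limit problem and its dual. Section~3 realizes the algebra by random matrices, and Section~4 proves the limit theorem. We estimate $\kappa$ in Section~5 and prove (b) and (c) in Section~6. Section~7 lists what remains open.

\section{Preliminaries}

We write $\|\cdot\|$ for the norm of a Hilbert space and for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The $n\times n$ matrix of ones is $J$, and $\Pi=I-J/n$. Kronecker products are indexed by $(R\otimes S)_{ik,jl}=R_{ij}S_{kl}$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$; they satisfy $zh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\subsection{The DNN relaxation of the QAP}

Let $\cF_n$ be the set of matrices $Y$ of order $n^2$ for which
\[
X=\begin{pmatrix}1&y^T\\ y&Y\end{pmatrix},\qquad y=\operatorname{diag}Y,
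\]
is positive semidefinite and entrywise nonnegative, and satisfies the assignment constraints
\[
\sum_{l}X_{il,\nu}=\sum_{j}X_{jk,\nu}=X_{0,\nu}\quad\text{for all $i$, $k$ and all columns $\nu$.}
\]
For $X\succeq0$ these constraints are equivalent to the equation $\ip{H^1}{X}=0$ of \cite{KKT}. The DNN bound is
\begin{equation}\label{eq:dnn}
\eta_n=\min\{\ip{A\otimes B}{Y}:Y\in\cF_n\}.
\end{equation}
The Lagrangian-DNN bounds of \cite{KKT} are at most $\eta_n$.

The constraints imply that $(y_{ik})$ is doubly stochastic, that $Y_{ik,jl}=0$ if exactly one of $i=j$ and $k=l$ holds, and that $\sum_{k,l}Y_{ik,jl}=\sum_{i,j}Y_{ik,jl}=1$. Hence, for all $n\times n$ matrices $R$ and $S$,
\begin{equation}\label{eq:marg}
\begin{gathered}
\ip{R\otimes I}{Y}=\ip{I\otimes R}{Y}=\tr R,\qquad
\ip{R\otimes J}{Y}=\ip{J\otimes R}{Y}=\ip{R}{J},\\
|\ip{R\otimes S}{Y}|\le\|R\|_F\|S\|_F .
\end{gathered}
\end{equation}
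The inequality is the Cauchy--Schwarz inequality with weights $Y_{ik,jl}$. Our random model is as follows.
\begin{description}
\item[Condition (I)] $A$ and $B$ are symmetric with zero diagonal, and all their entries above the diagonal are independent. Those of $A$ follow a fixed law with mean $\mu_A$ and variance $\sigma_A^2\in(0,\infty)$. Those of $B$ follow a fixed law with mean $\mu_B$ and variance $\sigma_B^2\in(0,\infty)$.
\end{description}
Using quantile functions, we can then write
\begin{equation}\label{eq:gauss}
A_{ij}=\mu_A+\sigma_A\phi(g_{ij}),\qquad B_{ij}=\mu_B-\sigma_B\psi(g'_{ij})\qquad(i<j),
\end{equation}
where the $g_{ij},g'_{ij}$ are independent standard Gaussians, and $\phi,\psi$ are nondecreasing functions with Gaussian mean $0$ and variance $1$.

\subsection{Series-parallel networks and their two products}

A \emph{network} is a multigraph with two terminals, the source and the sink, that is built from the single edge $e$ by series and parallel compositions. Networks are taken up to isomorphisms preserving each terminal. For a network $\alpha$, let $|\alpha|$ be its number of edges, $v(\alpha)$ its number of inner (non-terminal) vertices, and $\bar\alpha$ the network with the terminals exchanged. There are $e^{O(d)}$ networks with at most $d$ edges. Every vertex of a network lies on a source--sink path.

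Let $\cS$ be the set of networks that are series compositions, and let $\cP$ be the set of all the others, including $e$. A network in $\cP$ has no cut vertex. The inner vertices of a network in $\cS$ induce a connected graph. Every network $\alpha$ has two unique decompositions:
\begin{itemize}
\item it is a word $p_1\cdots p_k$ of letters $p_t\in\cP$, composed in series from source to sink;
\item it is the parallel composition of $k_s(\alpha)$ copies of each $s\in\cS\cup\{e\}$.
\end{itemize}
We add a symbol $\one$ with $|\one|=0$, which is both the empty word and the empty parallel composition. Let $\cA$ be the real inner product space with orthonormal basis consisting of $\one$ and the networks. Let $\cH$ be its completion, $\cH_0=\one^\perp$ and $\tau(a)=\ip{a}{\one}$. We write $a\mapsto a^*$ for the linear extension of $\alpha\mapsto\bar\alpha$.

\emph{The entrywise product.} Let $z=(z_s)_{s\in\cS\cup\{e\}}$ be independent standard Gaussians. We identify $\alpha$ with the polynomial $\prod_sh_{k_s(\alpha)}(z_s)$. Then $\cH=L^2(z)$, and $\cA$ is the space of polynomials. We denote the pointwise product by $a\circ b$. The map $*$ permutes the variables. We regard $\phi=\phi(z_e)$ and $\psi=\psi(z_e)$ as unit vectors of $\cH_0$.

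\emph{The matrix product.} For a word $\beta$, let $\ell_\beta$ be the isometry $\gamma\mapsto\beta\gamma$ of $\cH$. Then $\ell_p^*\ell_q=\delta_{pq}I$ for $p,q\in\cP$. As in free probability \cite{BKS}, define the linear map $U$ by
\[
U(\alpha)=\sum_{\alpha=\beta\gamma}\ell_\beta\,\ell_{\bar\gamma}^{\,*},
\]
where $\beta$ and $\gamma$ may be empty. The relations $\ell_p^*\ell_q=\delta_{pq}I$ alone give
\begin{equation}\label{eq:rec}
U(pq\gamma)=U(p)U(q\gamma)-\delta_{\bar pq}U(\gamma)\qquad(p,q\in\cP).
\end{equation}
Also $U(a)\one=a$ and $U(a^*)=U(a)^*$. Thus $a\cdot b=U(a)b$ is an associative product on $\cA$, and by \eqref{eq:rec}, $(\cA,\cdot)$ is the free algebra generated by $\cP$. We have $\tau(a^*\cdot b)=\ip ab$ and $\tau(a\cdot b)=\tau(b\cdot a)$.

Both products, as well as $*$, $\tau$ and $U$, extend factorwise to $\cB=\cA\otimes\cA$. We denote the unit $\one\otimes\one$ by $1$, and write $r\succeq0$ if $U(r)$ is symmetric and positive semidefinite. For $r\in\cH\otimes\cH$, let $r^{d,d'}$ be its component along the $\alpha\otimes\alpha'$ with $|\alpha|=d$ and $|\alpha'|=d'$. Put
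\[
\|r\|_+=\sum_{d,d'\ge0}(d+1)(d'+1)\|r^{d,d'}\|.
\]
For $0<\rho<1$ let $T_\rho\alpha=\rho^{|\alpha|}\alpha$. This is the Ornstein--Uhlenbeck operator with correlation $\rho^{|s|}$ in the variable $z_s$. Clearly $\|(T_\rho\otimes T_\rho)r\|_+\le C_\rho\|r\|$. The next lemma adapts Haagerup's inequality \cite{HAA,BOZ} and free second quantization \cite{BKS}.

\begin{lemma}\label{le:free}
{\rm(i)} $\|U(r)\|\le\|r\|_+$ for $r\in\cB$. Hence $U$ extends to all $r$ with $\|r\|_+<\infty$.

\noindent{\rm(ii)} There are a $*$-representation $\widehat U$ of $(\cA,\cdot)$ and an isometry $V$ such that $U(T_\rho a)=V^*\widehat U(a)V$. In particular, $(T_\rho\otimes T_\rho)(r^*\cdot r)\succeq0$ for $r\in\cB$.
\end{lemma}

\begin{proof}
(i) For each $t$, the $\ell_\beta$ with $|\beta|=t$ are isometries with orthogonal ranges, since none of these words is a prefix of another. Split $U(r^{d,d'})$ into $(d+1)(d'+1)$ sums
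\[
\sum r_{\beta\gamma,\beta'\gamma'}\,(\ell_\beta\otimes\ell_{\beta'})(\ell_{\bar\gamma}\otimes\ell_{\bar\gamma'})^*
\]
according to $|\beta|$ and $|\beta'|$. Each sum is a product of a row of operators of norm $1$, a scalar matrix of Frobenius norm at most $\|r^{d,d'}\|$, and a column of norm $1$.

(ii) Add a second copy $p'$ of each letter $p$. Let $V$ be the inclusion of $\cH$ in the $\ell^2$-space of words in the doubled alphabet. Define $\widehat U$ like $U$, with $\hat\ell_p=\rho^{|p|}\ell_p+(1-\rho^{2|p|})^{1/2}\ell_{p'}$ in place of $\ell_p$. Since $\hat\ell_p^{\,*}\hat\ell_q=\delta_{pq}I$, it satisfies \eqref{eq:rec} and is a $*$-representation. The formula follows from $\hat\ell_p^{\,*}V=\rho^{|p|}V\ell_p^*$.
\end{proof}

\subsection{A DNN problem over networks and its dual}

The limit problem is
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa&=\sup\{\ip{f}{\phi\otimes\psi}:f\in\cF\},\\
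\cF&=\{f\in1+\cH_0\otimes\cH_0:\ f=f^*,\ \ip{f}{r\circ r}\ge0,\ \ip{f}{r^*\cdot r}\ge0\ \ (r\in\cB)\}.
\end{aligned}
\end{equation}
The two families of inequalities play the roles of nonnegativity and positive semidefiniteness. Polynomials are dense in Gaussian $L^4$, so every $f\in\cF$ is a nonnegative function $f(z,z')$. It is the density of a coupling of two copies of $z$, and therefore
\begin{equation}\label{eq:cs}
|\ip{f}{a\otimes b}|\le\|a\|\,\|b\|\qquad(a,b\in\cH).
\end{equation}

Call a linear functional $\Lambda$ on $\cB$ \emph{admissible} if, for all $a\in\cA$ and $r\in\cB$,
\[
\Lambda(a\otimes\one)=\Lambda(\one\otimes a)=\tau(a),\quad \Lambda(r^*)=\Lambda(r),\quad\Lambda(r\circ r)\ge0,\quad r\succeq0\Rightarrow\Lambda(r)\ge0.
\]
No continuity is assumed. The two kinds of positivity together force it.

\begin{lemma}\label{le:adm}
The admissible functionals are exactly the functionals $\ip{f}{\cdot}$ with $f\in\cF$.
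\end{lemma}

\begin{proof}
Let $f\in\cF$ and $r\succeq0$. Then $U(r)$ is a norm limit of squares of polynomials in $U(r)$. Since $\|\cdot\|\le\|U(\cdot)\|$, we get $\ip fr\ge0$. So $\ip f\cdot$ is admissible.

Conversely, it suffices to show that an admissible $\Lambda$ is bounded. First let $r=\sum_{p\in\cP}p\otimes b_p\neq0$ be a finite sum with $r=r^*$. Then $U(r)=R+R^*$ with $R=\sum_p\ell_p\otimes U(b_p)$. For $t>0$ we have $R+R^*\preceq tI+R^*R/t$, that is,
\[
t+t^{-1}\,\one\otimes\sum_pb_p^*\cdot b_p-r\succeq0 .
\]
Taking $t=\|r\|$ gives $\Lambda(r)\le2\|r\|$. Symmetrizing, we obtain $|\Lambda(r)|\le2\|r\|$ on the span of $\cP\otimes\cA$. The same holds on the span of $\cA\otimes\cP$.

It remains to consider $r=\sum_{s,s'\in\cS}r_{ss'}z_sz'_{s'}$. Each product $z_sz_{s'}$ lies in the span of $\one$ and $\cP$. Hence $\Lambda(r\circ r)=\|r\|^2+\Lambda(r')$, where $r'$ is the component of $r\circ r$ along $\cP\otimes\cP$. A Gaussian bilinear form satisfies $\E r^4\le9(\E r^2)^2$, so $\|r'\|\le3\|r\|^2$. By the Cauchy--Schwarz inequality, $\Lambda(r)^2\le\Lambda(r\circ r)\le7\|r\|^2$.
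\end{proof}

We deduce that the dual of \eqref{eq:kappa} has nearly optimal solutions with finitely many terms.

\begin{lemma}\label{le:dual}
Let $c=c^*\in\cB$ and $t>\sup_{f\in\cF}\ip fc$. Then there are $r_0,\dots,r_m\in\cB$ and $a,b\in\cA$ with $r_0\succeq0$, $\tau(a)=\tau(b)=0$ and
\begin{equation}\label{eq:cert}
t-c=r_0+\sum_{k=1}^mr_k\circ r_k+a\otimes\one+\one\otimes b.
\end{equation}
\end{lemma}

\begin{proof}
In the space of symmetric elements of $\cB$, those of the form of the right-hand side make up a convex cone. The unit is an algebraic interior point of this cone, since $\|U(r)\|+r\succeq0$ for $r=r^*$. If $t-c$ were outside the cone, the separation theorem would give a linear functional $\Lambda$ that is nonnegative on it, with $\Lambda(1)=1$ and $\Lambda(c)\ge t$. Its extension by $\Lambda(r)=\Lambda((r+r^*)/2)$ is admissible. This contradicts Lemma~\ref{le:adm} and the choice of $t$.
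\end{proof}

On the primal side, we need strictly feasible solutions of a simple form. A \emph{trigonometric polynomial} is a real function that is a finite combination of exponentials $\exp(\mathrm{i}\xi^Tz+\mathrm{i}\xi'^Tz')$, with real frequencies, in finitely many of the variables.

\begin{lemma}\label{le:primal}
Every $f\in\cF$ is a limit in $\cH\otimes\cH$ of trigonometric polynomials $1+w$ such that $w=w^*\in\cH_0\otimes\cH_0$, $\|w\|_+<\infty$ and, for some $\lambda>0$ depending on $w$,
\[
1+w\ge\lambda\ \text{ pointwise},\qquad U(1+w)\succeq\lambda I.
\]
\end{lemma}

\begin{proof}
Let $\delta>0$. Choose a finite partition into sets of positive measure, depending on finitely many $z_s$, whose conditional expectation $R_0$ satisfies $\|(R_0\otimes R_0)f-f\|<\delta$. Take Fej\'er means of the indicator functions on a large cube. They are nonnegative trigonometric polynomials $\chi_k$ with $\sum_k\chi_k=1$, and they can be made arbitrarily close to the indicators in $L^2(z)$. The operator $Ra=\sum_k\chi_k\ip{\chi_k}{a}/\tau(\chi_k)$ is symmetric, fixes $\one$, preserves nonnegativity, and is arbitrarily close to $R_0$ in norm. Let $\tilde f$ be the average of $(R\otimes R)f$ and its image under $*$. It is a nonnegative trigonometric polynomial in $1+\cH_0\otimes\cH_0$, and we may assume that $\|\tilde f-f\|<\delta$.

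Put $T=T_\rho\otimes T_\rho$. For $r\in\cB$, Lemmas~\ref{le:free} and \ref{le:adm} give
\[
\ip{U(Tf)r}{r}=\ip{Tf}{r\cdot r^*}=\ip{f}{T(r\cdot r^*)}\ge0 .
\]
Hence $U(T\tilde f)\succeq-C_\rho\delta I$ by Lemma~\ref{le:free}(i). The function $T\tilde f$ is again a nonnegative trigonometric polynomial. Now take $1+w=2\lambda+(1-2\lambda)T\tilde f$, choosing first $\lambda$ and $1-\rho$ small, and then $\delta\le\lambda/C_\rho$ small.
\end{proof}

\section{Network matrices}

For a loopless multigraph $F$ on $\{1,\dots,n\}$ with edge multiplicities $F_{ij}$, let $h_F=\prod_{i<j}h_{F_{ij}}(g_{ij})$. These polynomials form an orthonormal basis of $L^2(g)$. Let $\aut(\alpha)$ be the number of vertex permutations of a network $\alpha$ that fix the terminals and preserve multiplicities. Define the graph matrix
\begin{equation}\label{eq:M}
M(\alpha)_{ij}=\big(n^{v(\alpha)}\aut(\alpha)\big)^{-1/2}\sum_\theta h_{\theta(\alpha)},
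\end{equation}
where $\theta$ runs over the injections of the vertices of $\alpha$ into $\{1,\dots,n\}$ that send the source to $i$ and the sink to $j$. Then $M(\bar\alpha)=M(\alpha)^T$ and $M(\alpha)_{ii}=0$. For $i\ne j$ we have $1-O(|\alpha|^2/n)\le\E M(\alpha)_{ij}^2\le1$.

From these matrices we build two linear maps on $\cA$. The first is
\[
Z(a)_{ij}=a(z^{ij}),\qquad\text{where } z^{ij}_s=M(s)_{ij}\quad(s\in\cS\cup\{e\}).
\]
It takes $\one$ to $J$ and $\circ$ to the entrywise product. The second is the algebra homomorphism $N$ on $(\cA,\cdot)$ with
\[
N(\one)=\Pi,\qquad N(p)=n^{-1/2}\,\Pi M(p)\Pi\quad(p\in\cP).
\]
It satisfies the recurrence \eqref{eq:rec} and $N(a^*)=N(a)^T$. Define $M',Z',N'$ in the same way from $g'$. On $\cB$, put $Z(a\otimes b)=Z(a)\otimes Z'(b)$ and $N(a\otimes b)=N(a)\otimes N'(b)$.

The next theorem says that $Z$ and $\sqrt nN$ nearly agree on networks, and that $N$ has no outlying eigenvalues. Let $D=\lfloor(\log n)^{2/3}\rfloor$.

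\begin{theorem}\label{th:net}
Each of the following holds with high probability.
\begin{itemize}
\item[{\rm(i)}] For all networks $\alpha$ with $|\alpha|\le D$ and all $i\ne j$,
\[
|\sqrt nN(\alpha)_{ij}-Z(\alpha)_{ij}|\le n^{-1/3},\qquad|N(\alpha)_{ii}|\le n^{-1/3},\qquad\|N(\alpha)\|\le2(D+1).
\]
\item[{\rm(ii)}] For fixed $s\in\cS\cup\{e\}$, $\max_{i,j}|z_s^{ij}|=O(\sqrt{\log n})$.
\item[{\rm(iii)}] If $r_n\in\cB$ is deterministic, involves only networks with at most $D$ edges, and has $\|r_n\|_+=O(1)$, then $\|N(r_n)\|\le\|r_n\|_++o(1)$.
\item[{\rm(iv)}] For fixed $r\in\cB$, $\|N(r)\|\le\|U(r)\|+o(1)$. If $r\succeq0$, then $N(r)\succeq-o(1)\,\Pi\otimes\Pi$.
\end{itemize}
\end{theorem}

The proof needs two lemmas, for which we fix some conventions. All networks in them have at most $D$ edges, and all estimates are uniform over such networks. Any factor $(\log n)^{O(D)}$ is $n^{o(1)}$. We regard a random variable or a random matrix as a multiplication operator on $L^2(g)$ or $L^2(g;\mathbb R^n)$. Norms of such operators are taken on the polynomials of degree at most $\log^Cn$, for an arbitrary fixed $C$. We write $R\approx S$ if $R-S$ has norm at most $n^{-1/2+o(1)}$ in this sense. Our operators change the degree by $O(D)$, so these estimates pass to adjoints and can be used in products.

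The coefficient $\E[h_ah_bh_c]$ vanishes unless $|b-c|\le a\le b+c$, and it is a Kronecker delta when one index is zero. By the three-term recurrence, its size is at most $(a+b+2)^{O(a)}$. Hence $h_{\theta(\alpha)}h_F$ is a combination of $n^{o(1)}$ polynomials $h_{F'}$ with coefficients of size at most $n^{o(1)}$. We call such a triple $(F,\theta,F')$ a \emph{move}. In a move, $F$ and $F'$ agree outside the edges of $\theta(\alpha)$, and each edge of $\theta(\alpha)$ is present in $F$ or in $F'$. Given $\theta$ and one of $F,F'$, there are $n^{o(1)}$ choices for the other.

We bound sums of moves by the Schur test. If at most $a$ moves start at each basis vector, at most $b$ end at each, and all weights have size at most $c$, then the sum has norm at most $c\sqrt{ab}$.

\begin{lemma}\label{le:matrix}
There are operators $\tL_p=\Pi\tL_p\Pi$ $(p\in\cP)$ on $L^2(g;\mathbb R^n)$ such that
\begin{equation}\label{eq:cuntz}
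\tL_q^*\tL_p\approx\delta_{pq}\Pi,\qquad N(\alpha)\approx\sum_{\alpha=\beta\gamma}\tL_\beta\tL_{\bar\gamma}^{\,*},
\end{equation}
where $\tL_{p_1\cdots p_k}=\tL_{p_1}\cdots\tL_{p_k}$ and $\tL_\one=\Pi$. Moreover, each column of $N(\alpha)-n^{-1/2}M(\alpha)$ has $L^2$-norm at most $n^{-1/2+o(1)}$.
\end{lemma}

\begin{proof}
Let $(j,F)$ denote $h_F$ times the $j$th coordinate vector. Its \emph{support} consists of $j$ and the non-isolated vertices of $F$. Define
\[
L_p(j,F)=\big(n^{v(p)+1}\aut(p)\big)^{-1/2}\sum_\theta\big(\theta(\text{source}),\,F+\theta(p)\big),
\]
where $\theta$ runs over the injections that send the sink to $j$ and all other vertices outside the support of $(j,F)$. Put $\tL_p=\Pi L_p\Pi$.

\emph{Step 1: $n^{-1/2}M(p)\approx L_p+L_{\bar p}^*$.} Consider a move of $n^{-1/2}M(p)$ from $(j,F)$ to $(i,F')$. Let $Q$ and $Q'$ be the sets of vertices of $p$ that $\theta$ maps into the support of $(j,F)$ and of $(i,F')$, respectively. The sink is in $Q$, the source is in $Q'$, and every edge lies within $Q$ or within $Q'$. So $Q\cup Q'$ contains all $v(p)+2$ vertices, and $Q\cap Q'$ meets every source--sink path.

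Fix one of the $n^{o(1)}$ possible pairs $(Q,Q')$. At most $n^{v(p)+2-|Q|+o(1)}$ such moves start at a basis vector, and at most $n^{v(p)+2-|Q'|+o(1)}$ end at one. The weights have size at most $n^{-(v(p)+1)/2+o(1)}$. Hence these moves have total norm at most
\begin{equation}\label{eq:schur}
n^{(1-|Q\cap Q'|)/2+o(1)}.
\end{equation}
Only the case $|Q\cap Q'|=1$ remains. Since $p\in\cP$, the common vertex is a terminal. If it is the sink, all other vertices are connected to the source without using the sink, so they lie in $Q'\setminus Q$. These are exactly the moves of $L_p$. If it is the source, we obtain in the same way the moves of $L_{\bar p}^*$.

\emph{Step 2: orthogonality.} Suppose that $(i,F')$ occurs both in $L_p(j,F)$, through $\theta$, and in $L_q(j',F'')$, through $\theta'$. Since $p$ has no cut vertex, $\theta(p)$ is the unique block of $F'$ containing $i$. The same holds for $\theta'(q)$. Thus $\theta(p)=\theta'(q)$ and $F=F''$. If $j=j'$, then $p=q$. If $j\ne j'$, then both $j$ and $j'$ are isolated in $F$.

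Therefore $L_q^*L_p$ acts as an $n\times n$ matrix for each fixed $F$. Its diagonal entries are within $n^{-1+o(1)}$ of $\delta_{pq}$. Its off-diagonal entries vanish unless both indices are isolated in $F$, and then they have a common value $c$ by symmetry. We have $0\le c\le n^{-1+o(1)}$, because the image of $\theta$ must contain $j'$. Only polylogarithmically many vertices are not isolated, so this matrix is within $n^{-1/2+o(1)}$ of $\delta_{pq}I+cJ$ in norm. Hence $\|L_p\|\le n^{o(1)}$ and $\Pi L_q^*L_p\Pi\approx\delta_{pq}\Pi$.

A vector in the range of $L_p$ involves only those $(i,F')$ in which $i$ is not isolated. So $I-\Pi=J/n$ shrinks it by a factor $n^{-1/2+o(1)}$, and $\Pi L_p\approx L_p$. This proves the first relation in \eqref{eq:cuntz}.

\emph{Step 3: words.} By Step~1, the second relation in \eqref{eq:cuntz} holds for letters. Its left-hand side satisfies \eqref{eq:rec} exactly. By the first relation, its right-hand side satisfies \eqref{eq:rec} up to $n^{-1/2+o(1)}$. Since $N(p)$ has norm at most $3$, induction on the number of letters loses only a factor $e^{O(D)}$.

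Finally, let $u_\alpha$ be the $j$th column of $n^{-1/2}M(\alpha)$, and $u_\one=(j,\emptyset)$. In series compositions $v+1$ is additive and $\aut$ is multiplicative, so $L_pu_\gamma=u_{p\gamma}$. We have $\|u_\gamma\|\le1$ and, as in Step~2, $\|u_\gamma-\Pi u_\gamma\|\le n^{-1/2+o(1)}$. By induction, $\tL_\alpha u_\one$ is within $n^{-1/2+o(1)}$ of $u_\alpha$. It is also within this distance of $N(\alpha)u_\one$, by \eqref{eq:cuntz} and $\tL_p^*u_\one=0$.
\end{proof}

\begin{lemma}\label{le:entry}
Let $i\ne j$ and let $n$ be large. For $s\in\cS\cup\{e\}$, multiplication by $z^{ij}_s$ has norm at most $3\sqrt{m+1}$ on the polynomials of degree at most $m$, if $m\le\log^2n$. Moreover, $M(\alpha)_{ij}-Z(\alpha)_{ij}$ has $L^2$-norm at most $n^{-1/2+o(1)}$.
\end{lemma}

\begin{proof}
Now let the support of $F$ consist of $i$, $j$ and the non-isolated vertices. For $s\in\cS$, classify the moves of $M(s)_{ij}$ by sets $Q,Q'$ as before, counting inner vertices only. The moves of type $(Q,Q')$ have total norm at most $n^{-|Q\cap Q'|/2+o(1)}$. The inner vertices induce a connected graph, so $Q\cap Q'=\emptyset$ forces $Q=\emptyset$ or $Q'=\emptyset$. Thus $z_s^{ij}\approx C_s+C_s^*$, where $C_s$ is the sum of the moves that add a copy of $s$ with all inner vertices outside the support.

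We have $\|C_sh_F\|\le1$. A given $h_{F'}$ occurs in $C_sh_F$ for at most $m+1$ multigraphs $F$ with at most $m$ edges, because the new vertices form a component of $F'-\{i,j\}$. So $C_s$ has norm at most $\sqrt{m+1}$ in degree at most $m$. This gives the first assertion for $s\in\cS$. For $s=e$ it follows from the Hermite recurrence.

Put $\xi_\alpha=M(\alpha)_{ij}$, $\xi_\one=1$ and $k=k_s(\alpha)$. Let $\alpha\pm s$ denote $\alpha$ with one parallel copy of $s$ added or removed. For $s\in\cS$ we have $\aut(\alpha+s)=(k+1)\aut(\alpha)\aut(s)$, and so $C_s\xi_\alpha=\sqrt{k+1}\,\xi_{\alpha+s}$. If $k=0$, then $C_s^*\xi_\alpha=0$. Otherwise $C_s^*\xi_\alpha$ is a multiple of $\xi_{\alpha-s}$ by symmetry, and the factor is $\sqrt k\,\|\xi_\alpha\|^2/\|\xi_{\alpha-s}\|^2$. Hence
\[
\big\|z_s^{ij}\xi_\alpha-\sqrt{k+1}\,\xi_{\alpha+s}-\sqrt k\,\xi_{\alpha-s}\big\|\le n^{-1/2+o(1)}.
\]
For $s=e$ the left-hand side is zero. The $Z(\alpha)_{ij}$ satisfy the same recurrence exactly. By the first assertion, induction on $|\alpha|$ loses only a factor $D^{O(D)}$.
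\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:net}]
We begin with (iii). By \eqref{eq:cuntz}, the row $(\tL_\beta)_{|\beta|=t}$ has norm at most $1+o(1)$ for each $t\le D$. Since $g$ and $g'$ are independent, $N(r_n)$ acts on the tensor product $L^2(g;\mathbb R^n)\otimes L^2(g';\mathbb R^n)$. The proof of Lemma~\ref{le:free}(i) now shows that $N(r_n)$ and its transpose have norm at most $b=\|r_n\|_++o(1)$ on the polynomials of degree at most $\log^3n$ in each of $g$ and $g'$. Let $m=\lceil\log^2n\rceil$, and apply these two operators alternately to the $n^2$ constant coordinate vectors. We obtain
\begin{equation}\label{eq:moment}
\E\|N(r_n)\|^{4m}\le\E\big\|\big(N(r_n)^TN(r_n)\big)^m\big\|_F^2\le n^2b^{4m}.
\end{equation}
By Markov's inequality, $\|N(r_n)\|\le(1+(\log n)^{-1/2})b$ except with probability smaller than any power of $1/n$. This proves (iii). Taking $r_n=(\alpha\otimes\one)/(D+1)$ and a union bound gives the last inequality of (i).

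For the rest of (i), note that the off-diagonal entries of $N(\alpha)-n^{-1/2}M(\alpha)$ all have the same law. By Lemmas~\ref{le:matrix} and \ref{le:entry}, both $\sqrt nN(\alpha)_{ij}-Z(\alpha)_{ij}$ and $N(\alpha)_{ii}$ therefore have $L^2$-norm at most $n^{-1/2+o(1)}$. They are Gaussian polynomials of degree at most $D$. For such polynomials, hypercontractivity \cite[Chapter~5]{JAN} gives $\|\cdot\|_{L^q}\le(q-1)^{D/2}\|\cdot\|_{L^2}$ for $q\ge2$. Markov's inequality with $q=20$ and a union bound over $n^{2+o(1)}$ events complete the proof of (i).

By Lemma~\ref{le:entry}, $\E(z_s^{ij})^{2q}\le(9(q|s|+1))^q$ for $q=\lceil2\log n\rceil$. This gives (ii) in the same way.

For (iv), fix an integer $m\geq1$. The networks in $(r^*\cdot r)^m$ have $O(m)$ edges, so (iii) gives
\[
\|N(r)\|^{2m}=\|N((r^*\cdot r)^m)\|\le C_rm^3\|(r^*\cdot r)^m\|+o(1)\le C_rm^3\|U(r)\|^{2m}+o(1).
\]
Since $m$ is arbitrary, the first assertion follows. The second follows by applying the first to $\|U(r)\|-r$.
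\end{proof}

\section{The limit of the DNN bound}

\begin{theorem}\label{th:main}
Under Condition {\rm(I)}, $\eta_n/n^2$ converges in probability to $\mu_A\mu_B-\kappa\sigma_A\sigma_B$, where $\kappa$ is given by \eqref{eq:kappa}. The same limit holds if the constraints $Y_{ik,ik}=1/n$ are added to \eqref{eq:dnn}.
\end{theorem}

The link between \eqref{eq:dnn} and \eqref{eq:kappa} is that $Y/n^2$ is a probability distribution, while $Y/n$ is positive semidefinite with trace $1$. The following lemma shows that the two views give the same functional on $\cB$.

\begin{lemma}\label{le:compare}
For every $r\in\cB$ there is a number $\Delta(r)$, computable in $O(n^2)$ operations from the $n\times n$ matrices involved, such that
\[
\big|n^{-2}\ip{Z(r)}{Y}-n^{-1}\ip{N(r)}{Y}\big|\le\Delta(r)\qquad(Y\in\cF_n).
\]
For fixed $r$, $\Delta(r)\to0$ in probability. Also $n^{-2}\ip{Z(a)}{J}\to\tau(a)$ in probability for fixed $a\in\cA$.
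\end{lemma}

\begin{proof}
It suffices to treat basis elements. For networks $\alpha$ and $\beta$, \eqref{eq:marg} allows us to take
\[
n^2\Delta(\alpha\otimes\beta)=\|Z(\alpha)-\sqrt nN(\alpha)\|_F\|Z'(\beta)\|_F+\|\sqrt nN(\alpha)\|_F\|Z'(\beta)-\sqrt nN'(\beta)\|_F .
\]
By Theorem~\ref{th:net}(i) and (iv), the differences have Frobenius norm $o(n)$ and the other factors are $O(n)$. For $r=\alpha\otimes\one$, by \eqref{eq:marg} and $N(\alpha)J=0$, the two terms equal $n^{-2}\ip{Z(\alpha)-\sqrt nN(\alpha)}{J}$ and $n^{-1}\tr N(\alpha)$. Neither depends on $Y$, and both tend to $0$. This also proves the last assertion. The case $r=\one\otimes\beta$ is symmetric. For $r=1$ the terms are $1$ and $1-1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Define matrices $\Phi$ and $\Psi$ by $A=\mu_AJ+\sigma_A\Phi$ and $B=\mu_BJ-\sigma_B\Psi$. For $Y\in\cF_n$, \eqref{eq:marg} gives
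\begin{equation}\label{eq:center}
\ip{A\otimes B}{Y}=n^2\mu_A\mu_B+\ip{\mu_B\sigma_A\Phi-\mu_A\sigma_B\Psi}{J}-\sigma_A\sigma_B\ip{\Phi\otimes\Psi}{Y}.
\end{equation}
The middle term is $o(n^2)$ by the law of large numbers. Let $\phi_0,\psi_0$ be partial sums of the Hermite series of $\phi,\psi$, and put $c=\phi_0\otimes\psi_0$. Again by \eqref{eq:marg},
\begin{equation}\label{eq:trunc}
|\ip{\Phi\otimes\Psi-Z(c)}{Y}|\le\|\Phi-Z(\phi_0)\|_F\|\Psi\|_F+\|Z(\phi_0)\|_F\|\Psi-Z'(\psi_0)\|_F .
\end{equation}
With high probability the right-hand side is at most $(\|\phi-\phi_0\|+\|\psi-\psi_0\|+o(1))n^2$. By \eqref{eq:cs}, the number $\kappa_c=\sup_{f\in\cF}\ip fc$ is within $\|\phi-\phi_0\|+\|\psi-\psi_0\|$ of $\kappa$. So it suffices to prove that the maximum of $n^{-2}\ip{Z(c)}{Y}$ tends to $\kappa_c$, with or without the additional constraints.

\emph{A dual solution.} Let $t>\kappa_c$ and take the identity \eqref{eq:cert}. Apply $Z$ to it and pair with $Y\in\cF_n$. The matrices $Z(r_k\circ r_k)$ and $Y$ are entrywise nonnegative, and $n^{-1}\ip{N(r_0)}{Y}\ge\lambda_{\min}(N(r_0))$. Therefore
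\begin{equation}\label{eq:valid}
n^{-2}\ip{Z(c)}{Y}\le t-\lambda_{\min}(N(r_0))+\Delta(r_0)-n^{-2}\ip{Z(a)+Z'(b)}{J}.
\end{equation}
By Theorem~\ref{th:net}(iv) and Lemma~\ref{le:compare}, the right-hand side is at most $t+o(1)$ with high probability.

\emph{A primal solution.} Take $w$ and $\lambda$ as in Lemma~\ref{le:primal}. It suffices to construct $Y\in\cF_n$ with constant diagonal such that $n^{-2}\ip{Z(c)}{Y}\to\ip{1+w}{c}$. Let $w_d$ be the part of $w$ in which both networks have at most $d$ edges.

The map $u\mapsto\operatorname{diag}(\Pi\operatorname{Diag}(u)\Pi)=(1-2/n)u+Ju/n^2$ has an inverse of $\ell^\infty$-norm at most $2$ for large $n$. By Theorem~\ref{th:net}(i), for each network with $|\alpha|\le D$ there is thus a unique vector $u$, with $\|u\|_\infty\le2n^{-1/3}$, such that
\[
\widehat N(\alpha)=N(\alpha)-\Pi\operatorname{Diag}(u)\Pi
\]
has zero diagonal. The correction has norm $O(n^{-1/3})$ and off-diagonal entries $O(n^{-4/3})$. The row and column sums of $\widehat N(\alpha)$ vanish, and $\widehat N(\bar\alpha)=\widehat N(\alpha)^T$. Do the same for $N'$, extend $\widehat N$ to tensors, and set
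\begin{equation}\label{eq:Y}
Y=\frac{1}{n^2}J\otimes J+\frac1{n-1}\Big(\Pi\otimes\Pi+\widehat N(w_D)\Big).
\end{equation}
This matrix is symmetric, has diagonal $1/n$, satisfies the assignment constraints, and vanishes where exactly one of $i=j$ and $k=l$ holds. We check the two cone constraints.

For $i\ne j$ and $k\ne l$ we have $n(n-1)Y_{ik,jl}=1+n\widehat N(w_D)_{ik,jl}$. Only a fixed finite set of variables occurs in $w$. By Theorem~\ref{th:net}(ii), their values are $O(\sqrt{\log n})$, so the relevant entries of $Z(\alpha)$ and $Z'(\alpha)$ have size at most $n^{o(1)}$. Theorem~\ref{th:net}(i) then gives, uniformly,
\[
n(n-1)Y_{ik,jl}=1+w_D(z^{ij},z'^{kl})+o(1).
\]
To compare $w_D$ with $w$, apply Cauchy's estimate to $e^{\omega z-\omega^2/2}=\sum_m\omega^mh_m(z)/\sqrt{m!}$ on the circle $|\omega|=2|\xi|+1$. It shows that the $m$th term of the Hermite series of $e^{\mathrm{i}\xi z}$ has size at most $2^{-m}e^{O(1+|z|)}$. All terms of $w-w_D$ have total degree $\Omega(D)$. Hence $|w-w_D|\le e^{O(\sqrt{\log n})-\Omega(D)}=o(1)$ at all the points $(z^{ij},z'^{kl})$. Since $1+w\ge\lambda$, the matrix $Y$ is nonnegative with high probability.

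Next, $\|\widehat N(w_D)-N(w_D)\|\le n^{-1/3+o(1)}$ by Theorem~\ref{th:net}(i). Given $0<\delta<\lambda/3$, fix $d$ with $\|w-w_d\|_+\le\delta$. By Theorem~\ref{th:net}(iii),
\begin{equation}\label{eq:near}
\|\Pi\otimes\Pi+\widehat N(w_D)-N(1+w_d)\|\le\delta+o(1).
\end{equation}
By Lemma~\ref{le:free}(i) and Theorem~\ref{th:net}(iv), $N(1+w_d)\succeq(\lambda-\delta-o(1))\,\Pi\otimes\Pi$. All these matrices vanish on the kernel of $\Pi\otimes\Pi$. So the second term of \eqref{eq:Y}, which is the Schur complement $Y-yy^T$, is positive semidefinite. Thus $Y\in\cF_n$ with high probability.

Finally, Lemma~\ref{le:compare} and \eqref{eq:near} give
\[
n^{-2}\ip{Z(c)}{Y}=n^{-1}\ip{N(c)}{Y}+o(1)=n^{-2}\tr N\big(c\cdot(1+w_d)\big)+O(\delta)+o(1).
\]
By Theorem~\ref{th:net}(i), $n^{-2}\tr N(r)\to\tau(r)$ for fixed $r$. So the last expression equals $\ip{1+w}{c}+O(\delta)+o(1)$. The implied constant depends only on $c$, and $\delta$ is arbitrary.
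\end{proof}

\section{Estimates of the constant $\kappa$}

Let $\kappa_d$ be the value of \eqref{eq:kappa} when $r$ is restricted to networks with at most $d$ edges, $f$ is restricted to networks with at most $2d$ edges, and the constraint $\|f\|\le3$ is added. This is a finite semidefinite program that does not depend on $n$.

\begin{theorem}\label{th:kappa}
\mbox{}
\begin{itemize}
\item[{\rm(i)}] The supremum in \eqref{eq:kappa} is attained, and $\kappa_d\to\kappa$ as $d\to\infty$.
\item[{\rm(ii)}] For all entry distributions, $0<\ip{T_{0.46}\phi}{\psi}\le\kappa<0.997$.
\item[{\rm(iii)}] If both distributions are uniform on $\{0,\dots,99\}$, then $0.43<\kappa<0.95$.
\end{itemize}
\end{theorem}

We need a quantitative form of Lemma~\ref{le:adm}. Let $\mathsf I$ denote mutual information, with natural logarithms. We use its standard properties from \cite{CT}.

\begin{lemma}\label{le:info}
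Let $f\in\cF$, and let $(z,z')$ be the coupling with density $f$. Then $\|f\|^2\le8.51$ and $\mathsf I(z_e;z_e')\le0.92$.
\end{lemma}

\begin{proof}
Write $f=1+f_\cP+f_\cS$ according to whether the first network lies in $\cP$ or in $\cS$, and put $t=\|f_\cS\|$. For a finite sum $r=\sum_pp\otimes a_p$ we have
\[
r^*\cdot r=\one\otimes\sum_pa_p^*\cdot a_p+\sum_{p,q}\bar pq\otimes(a_p^*\cdot a_q),\qquad\text{where }\bar pq\in\cS.
\]
With $\omega=\sum_pa_p\cdot a_p^*$, the second sum has squared norm $\tau(\omega\cdot\omega)$. So $\ip{f}{r^*\cdot r}\le1+t$ whenever $U(\omega)\preceq I$. By continuity, the same computation applies to $a_p$ in the completion of $\cA$ under the norm $\|U(\cdot)\|$.

Now take any finite sum $x=\sum_pp\otimes b_p$. In this completion put $b=(\epsilon+\sum_pb_p\cdot b_p^*)^{1/2}$ and $a_p=b^{-1}\cdot b_p$, where $\epsilon>0$. Then $U(\omega)\preceq I$ and $x=(\one\otimes b)\cdot r$. The Cauchy--Schwarz inequality gives
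\[
\ip fx^2\le\tau(b\cdot b)\,\ip{f}{r^*\cdot r}\le(\epsilon+\|x\|^2)(1+t).
\]
Hence $\|f_\cP\|^2\le1+t$ and $\|f\|^2\le2+t+t^2$.

By Jensen's inequality, $\mathsf I(z;z')\le\log\|f\|^2$. The $z_s$ are independent, so $\mathsf I(z;z')\ge\sum_s\mathsf I(z_s;z')$. A law with mean $m$ has relative entropy at least $m^2/2$ with respect to the standard Gaussian. Thus
\[
\sum_{s\in\cS}\mathsf I(z_s;z')\ge\frac12\sum_{s\in\cS}\E\big(\E[z_s\mid z']\big)^2=\frac{t^2}2 .
\]
Altogether, $0\le\mathsf I(z_e;z_e')\le\log(2+t+t^2)-t^2/2$. The right-hand side is concave on $t\geq0$. It has its maximum $0.916\ldots$ at the root of $t^3+t^2=1$, and it is negative at $t=2.1$. So $t<2.1$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kappa}]
(i) The set $\cF$ is weakly closed and, by Lemma~\ref{le:info}, bounded. So it is weakly compact. The truncations of any $f\in\cF$ are feasible for the problems defining $\kappa_d$. Conversely, every weak limit point of optimal solutions of these problems lies in $\cF$. This proves (i).

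(ii) Let $\rho=0.46$ and $f=1+\sum_\alpha\rho^{|\alpha|}\alpha\otimes\alpha$. We first check that $f\in\cH\otimes\cH$. Put $x=\rho^2$. Let $P_d$ and $S_d$ be the sums of $x^{|\alpha|}$ over the networks with at most $d$ edges in $\cP$ and in $\cS$, respectively. The two decompositions of a network give
\[
S_d\le\frac{P_{d-1}^2}{1-P_{d-1}},\qquad
1+P_d+S_d\le\frac1{1-x}\prod_{s\in\cS,\ |s|\le d}\frac1{1-x^{|s|}}\le\frac{e^{1.024S_d}}{1-x},
\]
where we assumed $P_{d-1}<1$ and used $|s|\ge2$. If $P_{d-1}\le0.37$, then $S_d\le0.218$ and $P_d\le0.368$. By induction, $\sum_\alpha x^{|\alpha|}<\infty$.

We have $\ip{f}{a\otimes b}=\ip{T_\rho a}{b}$. So $\ip f\cdot$ is the expectation under a Gaussian coupling, and $\ip{f}{r\circ r}\ge0$. For $r=\sum_ka_k\otimes b_k$, Lemma~\ref{le:free}(ii) gives
\[
\ip{f}{r^*\cdot r}=\sum_{k,l}\tau\big(b_k\cdot T_\rho(a_k^*\cdot a_l)\cdot b_l^*\big)=\Big\|\sum_k\widehat U(a_k)Vb_k^*\Big\|^2\ge0 .
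\]
Hence $f\in\cF$ and $\kappa\ge\ip{T_\rho\phi}{\psi}$. This is the covariance of two nonconstant nondecreasing functions of positively correlated Gaussians, so it is positive.

For the upper bound, let $f$ be optimal. The unit vectors $\phi$ and $\psi$ are combinations of multiple edges, which are letters with $\bar p=p$. So each of $U(\phi)$ and $U(\psi)$ has the form $\ell+\ell^*$ for an isometry $\ell$ with $\ell^*\one=0$. Its law under $\tau$ is the semicircle law of variance $1$. Restrict $\ip f\cdot$ to polynomials in the commuting operators $U(\phi)\otimes I$ and $I\otimes U(\psi)$. This defines a coupling $(\xi,\xi')$ of two semicircle laws with $\E\xi\xi'=\kappa$. Its density with respect to the product law has $L^2$-norm at most $\|f\|$, so $\mathsf I(\xi;\xi')\le\log8.51$. The semicircle density is at most $1/\pi$, and $\xi-\kappa\xi'$ has variance $1-\kappa^2$. Since Gaussians maximize entropy for a given variance,
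\[
\log\pi-\tfrac12\log\big(2\pi e(1-\kappa^2)\big)\le\log8.51 .
\]
This gives $1-\kappa^2>0.0079$, and so $\kappa<0.997$.

(iii) Here $\phi=\psi$ and $\sigma_A^2=833.25$. Under the optimal coupling, add an independent uniform variable on $(0,1)$ to the integer $\mu_A+\sigma_A\phi(z_e)$. The sum has differential entropy $\log100$. The same argument and Lemma~\ref{le:info} give
\[
\log100-\tfrac12\log\Big(2\pi e\big(833.25(1-\kappa^2)+\tfrac1{12}\big)\Big)\le0.92 .
\]
Thus $1-\kappa^2>0.11$ and $\kappa<0.95$.

Let $\phi_1$ be the function that replaces $\phi$ for the continuous uniform law. Then $\ip{\phi}{\phi_1}=(1-10^{-4})^{1/2}$, so $\|\phi-\phi_1\|<0.011$. The classical formula for the rank correlation of two Gaussians is $\ip{T_\rho\phi_1}{\phi_1}=(6/\pi)\arcsin(\rho/2)$. By (ii), $\kappa\ge0.443-2(0.46)(0.011)>0.43$.
\end{proof}

\begin{remark}
The quadratic part of the projected eigenvalue bound \cite{HRW} is the minimal scalar product of the spectra of the projected matrices $A$ and $B$. By the semicircle law, this bound divided by $n^2$ tends to $\mu_A\mu_B-\sigma_A\sigma_B$. For the uniform law on $\{0,\dots,99\}$, its relative gap therefore tends to $833.25/49.5^2\approx34.0\%$. The relative gap $(\zeta_n-\eta_n)/\zeta_n$ of the DNN bound tends to $\kappa$ times this number, which lies between $14.6\%$ and $32.4\%$. So on large instances of this type, even an exact solution of the relaxation leaves a larger gap than those reported in \cite{KKT} for tai60a and tai80a.
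\end{remark}

\section{Applications}

\subsection{Valid lower bounds in nearly cubic time}

Inequality \eqref{eq:valid} corrects an approximate dual solution by a minimum eigenvalue, as the valid lower bound in \cite[Lemma~2.2]{KKT} does. Here, however, the matrix is a sum of a bounded number of Kronecker products, and it never has to be formed. We approximate the matrices \eqref{eq:M} by color coding \cite{AYZ}. Fix the two entry distributions and $\epsilon,\delta>0$. We count a real arithmetic operation, or a sample from a one-dimensional law, as one operation.

\begin{algorithm}\label{al:fast}
\mbox{}
\begin{description}
\item[Step 0:] (Independent of $n$ and of the instance.) Choose $\phi_0,\psi_0$ close to $\phi,\psi$, a number $t>\kappa_c$ close to $\kappa_c$, and an identity \eqref{eq:cert}.
\item[Step 1:] Sample $g$ and $g'$ entrywise from their conditional laws given \eqref{eq:gauss}. For an entry outside the support of its distribution, use any value.
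\item[Step 2:] For each of the finitely many networks $\alpha$ needed, choose a uniformly random map $\chi$ from $\{1,\dots,n\}$ to the $k=v(\alpha)+2$ vertices of $\alpha$. Let $M^\chi(\alpha)$ be $k^k$ times the part of \eqref{eq:M} in which $\chi(\theta(u))=u$ for every vertex $u$. Average over $\lceil n^\delta\rceil$ independent choices of $\chi$. Then average the result for $\alpha$ with the transpose of the result for $\bar\alpha$. Build $Z$ and $N$ from these matrices in place of $M(\alpha)$, and likewise $Z'$ and $N'$.
\item[Step 3:] Compute $b_0\ge\|N(r_0)\|$ by the triangle inequality, estimating the norm of each Kronecker factor from above within a factor $2$. For a standard Gaussian vector $u$ and $m=\lceil\log^2n\rceil$, put
\[
\hat\lambda=b_0-\big(n\|(b_0I-N(r_0))^mu\|\big)^{1/m}.
\]
\item[Step 4:] Output the lower bound $\mathrm{lb}$ for $\ip{A\otimes B}{Y}$ given by \eqref{eq:center}, \eqref{eq:trunc} and \eqref{eq:valid}, with $\hat\lambda$ in place of $\lambda_{\min}(N(r_0))$.
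\end{description}
\end{algorithm}

\begin{theorem}\label{th:fast}
Algorithm~\ref{al:fast} uses $O(n^{3+\delta})$ operations and $O(n^2)$ memory. For every input, $\mathrm{lb}\le\eta_n$ with probability at least $1-1/n$. With suitable choices in Step~0, $\mathrm{lb}\ge\eta_n-\epsilon n^2$ with high probability under Condition {\rm(I)}.
\end{theorem}

\begin{proof}
The condition $\chi(\theta(u))=u$ makes $\theta$ injective automatically. So $M^\chi(\alpha)$ can be evaluated along the series-parallel decomposition of $\alpha$, with each multiple edge treated as a unit. This takes $O(1)$ matrix products and entrywise products of order $n$. Multiplying a vector by $N(r_0)$ also takes $O(1)$ matrix products of order $n$. The bounds on operations and memory follow.

The relations \eqref{eq:center}--\eqref{eq:valid} hold for arbitrary matrices $M(\alpha)$ with $M(\bar\alpha)=M(\alpha)^T$. With probability at least $1-1/n$, the component of $u$ along a top unit eigenvector of $b_0I-N(r_0)\succeq0$ has size at least $1/n$. Then $\hat\lambda\le\lambda_{\min}(N(r_0))$, and the output is valid.

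Now assume Condition (I). Given $g$, the matrices $M^\chi(\alpha)$ are independent with mean $M(\alpha)$. Their entries have bounded $L^2$-norms for every fixed $\chi$, and hence bounded moments of each order by hypercontractivity. By the Marcinkiewicz--Zygmund inequality, the error in each entry of the average is $O(n^{-\delta/2})$ in every $L^q$. So each $Z(\alpha)$ changes by $o(n)$ in Frobenius norm, with high probability.

For $p\in\cP$, the moves of $M^\chi(p)$ are a subset of those of $M(p)$, up to a constant factor. So \eqref{eq:schur} and the argument for \eqref{eq:moment} give $\E\|M^\chi(p)\|^2\le n^{1+o(1)}$. For i.i.d.\ random $n\times n$ matrices $R_1,\dots,R_k$, symmetrization and the bound for matrix Rademacher series \cite[Theorem~4.1.1]{TRO} give
\[
\E\Big\|\frac1k\sum_{l=1}^kR_l-\E R_1\Big\|\le C\Big(\frac{\log n}{k}\,\E\|R_1\|^2\Big)^{1/2}.
\]
We apply this conditionally on $g$, with $k=\lceil n^\delta\rceil$. It shows that each $N(p)$, and hence each $N(\alpha)$ needed, changes by $o(1)$ in norm. Also $b_0=O(1)$ and $\|u\|\le2n$ with high probability, so $\hat\lambda\ge\lambda_{\min}(N(r_0))-o(1)$. Therefore
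\[
\mathrm{lb}/n^2\ge\mu_A\mu_B-\sigma_A\sigma_B\big(t+\|\phi-\phi_0\|+\|\psi-\psi_0\|\big)-o(1).
\]
The expression in parentheses can be made arbitrarily close to $\kappa$, and Theorem~\ref{th:main} completes the proof.
\end{proof}

\subsection{The size of branch-and-bound trees}

A \emph{node} is a partial assignment $\pi_0$ of facilities to locations. Its DNN bound is the value of \eqref{eq:dnn} with $y_{i\pi_0(i)}=1$ added for all assigned $i$. A branch-and-bound tree must cover all permutations by leaves. Each leaf is a complete assignment or a node whose bound is at least $\zeta_n$; for integer data, a bound greater than $\zeta_n-1$ suffices. The branching rule may depend on the instance in any way.

\begin{theorem}\label{th:bb}
Assume Condition {\rm(I)} with bounded entries. There is a constant $C$ such that, with high probability, every node with at least $Cn^{3/4}(\log n)^{1/4}$ free facilities has DNN bound less than $\zeta_n-1$. Consequently, every such branch-and-bound tree has at least $n!\exp(-O(n^{3/4}\log^{5/4}n))$ leaves.
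\end{theorem}

\begin{proof}
By Hoeffding's inequality and a union bound, with high probability the costs of all permutations lie in an interval of length $C_1n^{3/2}\sqrt{\log n}$.

Let $\bar Y\in\cF_m$ be the average of the lifted permutations of order $m$. For principal submatrices $A_1$ and $B_1$ of order $m$, put
\[
\Gamma(A_1,B_1)=\max\{\ip{A_1\otimes B_1}{\bar Y-Y}:\ Y\in\cF_m,\ \operatorname{diag}Y=\operatorname{diag}\bar Y\}\ge0 .
\]
We have $\ip{A_1\otimes B_1}{\bar Y}/m^2\to\mu_A\mu_B$ in probability. By Theorems~\ref{th:main} and \ref{th:kappa}, there is thus $c_1>0$ with $\E\Gamma\ge2c_1m^2$ for large $m$. Since $\sum_{k,l}Y_{ik,jl}=\sum_{i,j}Y_{ik,jl}=1$, changing one of the $m(m-1)$ independent entries changes $\Gamma$ by $O(1)$. The bounded differences inequality gives $\Pr(\Gamma<c_1m^2)\le e^{-c_2m^2}$. There are at most $4^n$ pairs of index sets. Hence, with high probability, $\Gamma\ge c_1m^2$ for all pairs of principal submatrices of all orders $m\ge n^{3/4}$.

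Consider a node with $m\geq n^{3/4}$ free facilities, and let $A_1,B_1$ be the submatrices on the free facilities and locations. Every $Y\in\cF_m$ extends to a feasible solution at the node: in $X$, repeat row and column $0$ for the assigned pairs, and use zeros for the excluded pairs. The objective value of this extension is $\ip{A_1\otimes B_1}{Y}$ plus an affine function of $\operatorname{diag}Y$. For $Y=\bar Y$ it is the average cost of the completions of $\pi_0$. So the bound at the node is at most
\[
\zeta_n+C_1n^{3/2}\sqrt{\log n}-c_1m^2.
\]
This is less than $\zeta_n-1$ if $m\ge m_0=\lceil Cn^{3/4}(\log n)^{1/4}\rceil$ and $C$ is large. Each leaf therefore covers at most $m_0!$ permutations.
\end{proof}

\section{Concluding remarks}

On random QAPs, the DNN relaxation is governed by a single convex problem that does not depend on $n$. It is stronger than the eigenvalue bound by a constant factor, and this strength can be reached without forming any matrix of order $n^2$. It is still too weak to reduce the $n!$ leaves of complete enumeration by an exponential factor.

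Two questions remain. First, we have no closed form for $\kappa$, and the interval in Theorem~\ref{th:kappa}(iii) is wide. The semidefinite programs for $\kappa_d$ offer a way to approximate it. As a rough indication only, writing the bounds of \cite{KKT} for tai60a and tai80a as $(49.5^2-833.25\,\hat\kappa)\,n(n-1)$ gives $\hat\kappa\approx0.80$ and $0.73$. Second, we have not bounded the size of the identity \eqref{eq:cert} in terms of $\epsilon$, so the constant in Theorem~\ref{th:fast} is not explicit. Whether short identities give useful bounds, or good starting points for bracketing methods, at the sizes found in QAPLIB has to be decided by experiment.

\end{document}
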